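# Rejection constants near one for the truncated negative gamma distribution

Claude

*Autonomous unpublished manuscript*

#### Abstract

We give a one-piece rejection algorithm for the density proportional to $x^{-\lambda}e^{-x}$ on $[s,t)$. For all $\lambda\ge1$ and $0<s<t\le\infty$, its expected number of loops is at most $7/6$, which improves Devroye's bound $e+2$. In exact real arithmetic with unit-cost $\exp$ and $\log$, a second algorithm, valid for all real $\lambda$, attains $1+2^{-k}$ with loops of bounded cost after $O(\sqrt k\log^2(2k))$ set-up operations. In the same model, we obtain an exact generator whose running time exceeds $n$ with probability at most $\exp(-cn^3/\log^4n)$ for large $n$, uniformly in the parameters.

*Keywords:* Random variate generation; Rejection method; Acceptance-complement method; Truncated gamma distribution; Expected time analysis

## 1. Introduction

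This note concerns exact simulation from the density proportional to

$$f(x)=x^{-\lambda}e^{-x},\qquad x\in[s,t),$$

when all three parameters may change from call to call. The parameters are *admissible* if $\lambda\in\mathbb R$ and $0\le s<t\le\infty$, with $s>0$ whenever $\lambda\ge1$. The case $\lambda\ge1$ is the negative gamma distribution, or power law with exponential cut-off.

Write $N$ for the number of loops of a rejection algorithm. Devroye [4] obtained $\mathbb E\{N\}\le e+2=4.718\ldots$ for $\lambda\ge1$. With a second algorithm, he obtained $\mathbb E\{N\}\le e^2/(e-1)=4.300\ldots$ for $0\le\lambda<1$. Earlier generators for truncated gamma laws with positive shape include those of Dagpunar [2] and Philippe [14].

Since the logarithm of our variate has a log-concave density, general methods also apply. Tangents at the points where the log-density has dropped by one give the constant $e/(e-1)=1.581\ldots$, provided that these points can be found. Envelopes with $m$ well-placed pieces give $1+O(m^{-2})$. See Devroye [3], Hörmann et al. [10] and, for the adaptive version, Gilks and Wild [8].

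Recently, Greaves [9] and Devroye [5] used the acceptance-complement method of Kronmal and Peterson [11] to design generators without loops. For the untruncated gamma law, they rely on an integral formula for $1/\Gamma$. The universal log-concave generator of [5] needs the normalized density, which in our case involves incomplete gamma functions.

We assume that arithmetic operations on reals, comparisons, $\exp$, $\log$ and the generation of a uniform variate are exact and take one time unit each. No other functions are used. Our results are as follows.

- One short algorithm, with a one-piece envelope and a closed-form set-up, has $\mathbb E\{N\}\le7/6$ for $\lambda\ge1$ and $\mathbb E\{N\}\le11/9$ for $0\le\lambda<1$ (Theorems 1 and 2).
- For every integer $k\ge1$ and all admissible parameters, we attain $\mathbb E\{N\}\le1+2^{-k}$ after a set-up of $O(\sqrt k\log^2(2k))$ operations. The cost of a loop is bounded by an absolute constant. If the set-up is deferred until needed, so is the expected total time (Theorem 3). Piecewise exponential envelopes on the logarithmic scale need at least $2^{k/2}/12$ pieces for the same guarantee.
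- There is an exact generator whose running time $T$ satisfies $\mathbb P\{T>n\}\le\exp(-cn^3/\log^4n)$ for $n\ge n_0$ and all admissible parameters (Theorem 4).

The first algorithm is meant for practical use, although we report no timings. The other two are complexity results, and their hidden constants are large.

## 2. A transformation adapted to the left endpoint

Let $\lambda\ge0$ and $s>0$. In the spirit of almost-exact inversion [3, Chapter IV], we look for a change of variable that makes the density nearly exponential. Define

$$\varphi_\theta(w)=\int_0^we^{\theta u}\,du=\frac{e^{\theta w}-1}{\theta},\qquad \psi_\theta(v)=\varphi_\theta^{-1}(v)=\frac{\log(1+\theta v)}{\theta},$$

both being the identity when $\theta=0$. Put

$$a=\lambda+s-1,\qquad \ell=\frac{\log(1/s)}{1-s}\quad(\ell=1\text{ if }s=1),$$

so that $s\varphi_{1-s}(\ell)=1$. The function

$$x(w)=s-\log\bigl(1-s\varphi_{1-s}(w)\bigr),\qquad 0\le w<\ell,$$

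increases from $s$ to $\infty$, and

$$x'(w)=se^{(1-s)w}e^{x(w)-s}=\frac1{\varphi_{1-s}(\ell-w)}.\tag{1}$$

It maps $[0,z)$ onto $[s,t)$, where $z=\psi_{1-s}((1-e^{s-t})/s)\le\ell$. By (1),

$$f(x(w))\,x'(w)=s^{1-\lambda}e^{-s}\,e^{-aw}\,r(w),\qquad r(w)\stackrel{\rm def}{=}\left(\frac{se^w}{x(w)}\right)^{\lambda}.\tag{2}$$

The function $r$ is nonincreasing, with $r(0)=1$. Indeed, the second expression in (1) shows that $x'\ge x'(0)=s=x(0)$. The first gives $x''=x'(1-s+x')$, whence

$$(x'-x)'=x'(x'-s)\ge0.$$

Thus $x'\ge x$, and $\log x(w)-w$ is nondecreasing.

We can therefore draw $W$ with density proportional to $e^{-aw}$ on $[0,z)$, accept it with probability $r(W)$, and return $x(W)$.

**Theorem 1.** *This rejection method satisfies*

$$\sup_{\substack{0<s<t\le\infty\\ \lambda\ge1}}\mathbb E\{N\}\le\frac76.$$

*The same bound holds for $0\le\lambda<1$ if $s\ge1-\lambda$. For $\lambda\ge1$, we also have $\mathbb E\{N\}\le1+1/(\lambda+s-1)$.*

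**Proof.** The acceptance probability is a weighted mean of $r$ over $[0,z)$. As $r$ is nonincreasing, the worst case is $t=\infty$. In that case, (2) gives

$$\mathbb E\{N\}=\frac{G(s)}{\int_s^\infty f},\qquad G(s)\stackrel{\rm def}{=}s^{1-\lambda}e^{-s}\int_0^\ell e^{-aw}\,dw.$$

Fix $\lambda$, regard $a$ and $\ell$ as functions of $s$, and define $\delta$ by $-G'=(1+\delta)f$. Since $G(\infty)=0$, we have $G(s)=\int_s^\infty(1+\delta)f$, and so

$$\mathbb E\{N\}\le1+\sup_{x\ge s}\delta(x).\tag{3}$$

Our hypotheses imply $a\ge0$, and this persists when $s$ increases. It thus suffices to prove that $\delta(s)\le1/6$ whenever $a\ge0$.

Differentiating $G$, and using $a\int_0^\ell e^{-aw}dw=1-e^{-a\ell}$, we find

$$\delta(s)=s\int_0^\ell we^{-aw}\,dw-(1+s\ell')e^{-a\ell}.$$

Differentiating the identity $s\int_0^\ell e^{(1-s)w}dw=1$ gives

$$1+s\ell'=s^2\int_0^\ell we^{(1-s)w}\,dw.$$

Set $L=\log(1/s)$ and $\zeta=e^{-a\ell}\in(0,1]$, and substitute $w=\ell u$. Then

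$$\delta(s)=s\ell^2\left(\int_0^1u\zeta^u\,du-\kappa\zeta\right),\tag{4}$$

where, with limits understood at $L=0$,

$$\kappa=\int_0^1ue^{-L(1-u)}\,du=\frac{L-1+e^{-L}}{L^2},\qquad s\ell^2=\frac{L^2}{e^L-2+e^{-L}}\le1.$$

The inequality $\zeta^u\le1-u+u\zeta$ yields

$$\delta(s)\le s\ell^2\left(\frac16+\left(\frac13-\kappa\right)\zeta\right)\le\max\left(\frac16,\ s\ell^2\left(\frac12-\kappa\right)\right).$$

If $L\le0$, then $\kappa\ge1/2$ and we are done. For $L>0$, the inequality $s\ell^2(1/2-\kappa)\le1/6$ is equivalent to

$$Q(L)\stackrel{\rm def}{=}e^{2L}+7-(3L^2-6L+8)e^L=\sum_{n\ge2}(2^n-3n^2+9n-8)\frac{L^n}{n!}\ge0.$$

For $n=2,\ldots,8$, the bracket in the sum equals $2,0,-4,-6,2,36,128$, and it is positive for all larger $n$. Hence

$$\frac{Q(L)}{L^2}\ge\left(\frac12-\frac{L^2}6+\frac{L^5}{140}\right)+\left(\frac12-\frac{L^3}{20}+\frac{L^6}{315}\right)\stackrel{\rm def}{=}I+II.$$

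The minimum of $I$ occurs at $L^3=28/3$ and equals $1/2-(28/3)^{2/3}/10>0$. The term $II$ is a quadratic in $L^3$ with discriminant $1/400-2/315<0$, so it is positive too. This proves the bound $7/6$.

Finally, let $\lambda\ge1$. Dropping the negative term in (4) gives $\delta(s)\le s/a^2\le1/a$, and the last claim follows from (3). $\square$

Little is lost in this analysis. For $\lambda=1$, $s=1/20$ and $t=\infty$, we have

$$\mathbb E\{N\}=\frac{1-s^{s/(1-s)}}{se^s\int_s^\infty f}=1.124\ldots.$$

## 3. The one-piece rejection algorithm

The candidate $W$ is obtained by inversion. After taking logarithms in the acceptance test, a loop needs one uniform and one exponential variate. We write `phi(θ,·)` and `psi(θ,·)` for $\varphi_\theta$ and $\psi_\theta$.

```
[Algorithm 1: λ ≥ 0 and 0 < s < t ≤ ∞.]

[Set-up]
  a ← λ + s − 1
  z ← psi(1 − s, (1 − exp(s − t))/s)
  m ← phi(−a, z)

[Generation]
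  repeat
      generate U uniform on [0,1] and E standard exponential
      W ← psi(−a, mU)
      X ← s − log(1 − s·phi(1 − s, W))
  until E ≥ λ(log(X/s) − W)
  return X
```

## 4. The case $0\le\lambda<1$

Algorithm 1 needs no change here if $s>0$. For $s=0$, we use its limiting form: set

$$V=(1-e^{-t})U^{1/(1-\lambda)},\qquad X=-\log(1-V),$$

and accept with probability $(V/X)^\lambda$. This is valid because the substitution $v=1-e^{-x}$ turns $f(x)\,dx$ into $x^{-\lambda}dv$, and $x\ge v$. For $s=0$ and $t=\infty$, we recover the envelope of Zenitani [15], who built on work of Kundu and Gupta [12].

**Theorem 2.** *With this convention at $s=0$, Algorithm 1 satisfies*

$$\sup_{\substack{0\le s<t\le\infty\\ 0\le\lambda<1}}\mathbb E\{N\}\le\frac{11}9.$$

**Proof.** Nothing is rejected when $\lambda=0$, so let $\lambda>0$. The acceptance probability is a nonincreasing function of the candidate, also when $s=0$. We may therefore take $t=\infty$.

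For $s>0$, substitute $v=s\varphi_{1-s}(w)\le s(e^w-1)$ in the definition of $G$. This gives

$$G(s)=e^{-s}\int_0^1(se^w)^{-\lambda}\,dv\le G_0(s)\stackrel{\rm def}{=}e^{-s}\int_0^1(s+v)^{-\lambda}\,dv.$$

For $s=0$, the area under the envelope is $G_0(0)$. (At $\lambda=1$, the function $G_0$ is Gautschi's bound [7] for the exponential integral.)

As in (3), it suffices to show that $-G_0'/f\le11/9$. Let $\zeta=(1+1/x)^{-\lambda}\in(0,1)$. By concavity, $(1+v/x)^\lambda\ge1+v(1/\zeta-1)$ for $v\in[0,1]$. Thus,

$$-\frac{G_0'(x)}{f(x)}=1-\zeta+\int_0^1(1+v/x)^{-\lambda}\,dv\le1-\zeta+\frac{\zeta\log(1/\zeta)}{1-\zeta}.$$

The right side is at most $11/9$ if and only if

$$D(\zeta)\stackrel{\rm def}{=}\frac79-\zeta+\frac2{9\zeta}+\log\zeta\ge0.$$

Since $D'(\zeta)=-(3\zeta-1)(3\zeta-2)/(9\zeta^2)$, the minimum of $D$ on $(0,1]$ occurs at $1/3$ or at $1$. We have $D(1/3)=10/9-\log3>0$ and $D(1)=0$. $\square$

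## 5. Upper and lower bounds for all real $\lambda$

From now on, the parameters are arbitrary admissible ones, and all constants in $O(\cdot)$ are absolute. As in [4], we pass to the logarithmic scale. Put

$$b=1-\lambda,\qquad x_0=\min(t,\max(s,b))>0,\qquad\beta=b-x_0,$$

and let $\mathcal I=\{y\in\mathbb R:s\le x_0e^y\le t\}$. If $X$ has the desired law, then $\log(X/x_0)$ has density $F/Z$, where

$$F=e^{-H}\mathbb 1_{\mathcal I},\qquad H(y)=-\beta y+x_0(e^y-1-y),\qquad Z=\int F.$$

The choice of $x_0$ ensures that $0\in\mathcal I$ and that $-\beta y=|\beta y|$ on $\mathcal I$. The function $H$ is convex, and $F$ is unimodal with maximum $F(0)=1$.

Its scale is $\sigma=\max(\sigma_+,\sigma_-)\in(0,\infty)$, where, with $1/0=\infty$,

$$\sigma_+=\min\left(\log\frac t{x_0},\ \frac1{|\beta|},\ \log\bigl(1+x_0^{-1/2}\bigr)\right),$$

$$\sigma_-=\min\left(\log\frac{x_0}s,\ \frac1{|\beta|},\ \max\bigl(x_0^{-1},x_0^{-1/2}\bigr)\right).$$

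**Lemma 1.** *We have $Z\ge2\sigma/5$, and $F(y)\le\exp(1-|y|/(2\sigma))$ for all $y$.*

**Proof.** For $y\ge0$,

$$e^y-1-y\le(e^y-1)^2\le e^{2y}-1-2y,$$

$$e^{-y}-1+y\le\min(y,y^2)\le e^{-2y}-1+2y.$$

The last inequality follows from $e^{-2y}\ge(1-y)/(1+y)$. The third entries in $\sigma_+$ and $\sigma_-$ are the points at which the respective middle terms equal $1/x_0$.

The left inequalities give $H(\sigma_+)\le2$ and $H(-\sigma_-)\le2$. By convexity,

$$Z\ge\int_0^\sigma e^{-2y/\sigma}dy\ge2\sigma/5.$$

The bound on $F$ is trivial for $|y|\le2\sigma$ and for $y\notin\mathcal I$. If $y\in\mathcal I$ and $y>2\sigma$, then $\sigma_+$ equals its second or third entry. In both cases $H(2\sigma_+)\ge1$, and convexity gives $H(y)\ge y/(2\sigma_+)\ge y/(2\sigma)$. The same argument applies to $y<-2\sigma$. $\square$

We now use a grid, as Devroye does in [5]. Cut $[-10\sigma,10\sigma]$ into 200 equal cells, on each of which $F$ is monotone. On a cell, let $q$ be the smaller of the two endpoint values of $F$, and let $g$ be their absolute difference. Outside the grid, let $q=0$ and $g(y)=\exp(1-|y|/(2\sigma))$. The differences telescope on each side of the origin, so

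$$q\le F\le q+g,\qquad\gamma\stackrel{\rm def}{=}\int g\le\frac\sigma5+4e^{-4}\sigma<\frac{3\sigma}{10}.\tag{5}$$

In particular, $\int q\ge Z-\gamma>0$. We can compute $\gamma$, and generate variates with densities proportional to $q$ and $g$, in $O(1)$ operations.

## 6. A random substitute for the normalization constant

An approximation of $Z$ alone does not give an exact generator. We complete it with an unbiased estimate of its error. The important feature is that the cost of this estimate does not grow with the accuracy. Write $\tau(k)=\sqrt k\log^2(2k)$.

**Lemma 2.** *Let $k\ge1$ be an integer, and let $\eta=2^{-k}\sigma/20$. A deterministic set-up of $O(\tau(k))$ operations yields a number $Z_0$ and allows us to generate, in $O(1)$ operations each, independent copies of a random variable $S$ with*

$$\mathbb E\{S\}=Z,\qquad|S-Z_0|\le\eta.$$

**Proof.** Put $K=2k+12$ and $n=2000K$. We will find an interval $J\subseteq\mathcal I$, a number $Z_0$ and a function $\rho$ on $J\times[0,1]$ such that

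$$H\ge K\text{ on }\mathcal I\setminus J,\qquad|\rho|\le e^{-K},\qquad\int_JF=Z_0+\int_J\int_0^1\rho(y,v)F(y)\,dv\,dy.\tag{6}$$

Given these, set $\rho=1$ for $y\notin J$. Let $U_1,U_2,U_3$ be independent uniforms. Then $Y^*=4\sigma\log(U_1/U_2)$ has density $p(y)=e^{-|y|/(4\sigma)}/(8\sigma)$, and

$$S=Z_0+\rho(Y^*,U_3)\frac{F(Y^*)}{p(Y^*)}$$

has mean $Z$. By (6), $|\rho|F\le e^{-K/2}\sqrt F$ everywhere. By Lemma 1, $\sqrt F/p\le8\sqrt e\,\sigma$. Therefore $|S-Z_0|\le8\sqrt e\,e^{-k-6}\sigma\le\eta$.

To establish (6), we distinguish two cases according to the size of

$$d=\min\left(K/|\beta|,\ 2\sqrt{K/x_0}\right).$$

*Case 1: $d\le1/8$.* Let $J=\mathcal I\cap[-d,d]$. Since $e^y-1-y\ge y^2/4$ for $|y|\le1/8$, monotonicity gives $H\ge|\beta|d+x_0d^2/4\ge K$ on $\mathcal I\setminus J$.

Write $u=e^y-1$, so that $|u|\le2d$ on $J$, and

$$-H(y)=A(u)\stackrel{\rm def}{=}\beta\log(1+u)+x_0\bigl(\log(1+u)-u\bigr).$$

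The function

$$R(u)=e^{-A(u)}\int_0^u\frac{e^{A(\xi)}}{1+\xi}\,d\xi=\sum_{j\ge0}\alpha_ju^j$$

is analytic in the unit disc and satisfies $(1+u)R'+(\beta-x_0u)R=1$. Hence $\alpha_0=0$, $\alpha_1=1$, and

$$(j+1)\alpha_{j+1}=x_0\alpha_{j-1}-(j+\beta)\alpha_j,\qquad j\ge1.\tag{7}$$

As in the tau method of Lanczos [13], a polynomial solves this differential equation up to an explicit defect. For $R_n(u)=\sum_{j\le n}\alpha_ju^j$, we obtain from (7)

$$\frac d{dy}\left(R_n(u)e^{-H(y)}\right)=(1-\rho)e^{-H(y)},\qquad\rho\stackrel{\rm def}{=}(n+1)\alpha_{n+1}u^n+x_0\alpha_nu^{n+1}.$$

Let $Z_0$ be the increment of $R_n(u)e^{-H(y)}$ over $J$. Then the identity in (6) holds.

On the complex disc $|u|\le4d\le1/2$, we have $|A(u)|\le2|\beta||u|+x_0|u|^2\le72K$, and therefore $|R(u)|\le8d\,e^{144K}$. Cauchy's inequality gives $|\alpha_j|\le8d\,e^{144K}(4d)^{-j}$. Thus, on $J$,

$$|\rho|\le(2n+2+64K)\,e^{144K}\,2^{-n}\le e^{-K}.$$

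*Case 2: $d>1/8$.* Now $x_0<256K$. Write $x=x_0e^y$, and let $J=\{y\in\mathcal I:x\le500K\}$. On $\mathcal I\setminus J$,

$$H(y)\ge x-x_0-x_0\log(x/x_0)\ge(1-1/e)x-x_0\ge K.$$

On $J$, we have $F(y)=e^{x_0+by}e^{-x}$. As $n$ is even, Taylor's formula with integral remainder reads

$$e^{-x}=\sum_{j<n}\frac{(-x)^j}{j!}+e^{-x}\int_0^1\rho(y,v)\,dv,\qquad\rho(y,v)\stackrel{\rm def}{=}\frac{x^n}{n!}\exp\bigl(xv^{1/n}\bigr).$$

Here $0\le\rho\le e^x(ex/n)^n\le e^{500K}(e/4)^{2000K}\le e^{-K}$. So (6) holds with

$$Z_0=e^{x_0}\sum_{j<n}\frac{(-x_0)^j}{j!}\int_Je^{(b+j)y}\,dy.$$

A finite endpoint $y$ of $J$ contributes $\pm e^{x_0+by}\sum_j\xi^j/(j!(b+j))$ to $Z_0$, where $\xi=-x_0e^y$. An infinite endpoint occurs only when $s=0$. In that case $b>0$, and the contribution is zero. At most one index has $b+j=0$. We locate it by bisection and treat its term separately, the integral then being the length of $J$.

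*The cost.* Once $\alpha_n$ and $\alpha_{n+1}$, or $n!$, have been stored, $\rho$ can be evaluated in $O(1)$ operations, with powers computed through $\exp$ and $\log$. It remains to compute these numbers and $Z_0$. They are obtained from a bounded number of vectors of the forms

$$\Bigl(\alpha_ju^j,\ \alpha_{j-1}u^{j-1},\ \sum_{i<j}\alpha_iu^i\Bigr)\qquad\text{and}\qquad\Bigl(\frac{\xi^j}{j!},\ \sum_{i<j,\ i\ne-b}\frac{\xi^i}{i!(b+i)}\Bigr),$$

with $j\le n+1$. The choices $u=1$ and $\xi=1$ give the coefficients and the factorial.

The step from $j$ to $j+1$ is multiplication by a matrix whose entries are rational functions of $j$. We split the range at the exceptional index, if there is one, and clear denominators. We are left with $O(1)$ products of $\nu=O(n)$ consecutive values of a matrix or scalar polynomial $B(j)$, of size at most three and degree at most two.

Such products are evaluated by the method of Chudnovsky and Chudnovsky [1]. Let $m$ be a power of two with $m^2\le\nu<4m^2$. Form the polynomial $B(j+m-1)\cdots B(j)$ by a product tree, and evaluate it at the at most $4m$ starting points of consecutive blocks of length $m$. Then multiply these values and the fewer than $m$ remaining factors.

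With the fast Fourier transform, polynomials of degree $O(m)$ are multiplied in $O(m\log(2m))$ operations and evaluated at $O(m)$ points in $O(m\log^2(2m))$ operations [6, Chapters 8 and 10]. The required roots of unity are obtained from square roots. The total cost is $O(\sqrt n\log^2n)=O(\tau(k))$. $\square$

## 7. A rejection algorithm with constant $1+2^{-k}$

The candidate below is produced by the modified acceptance-complement step of [5]. The use of a random threshold with the correct mean follows Greaves [9], who estimates the reciprocal of the normalization constant. We estimate $Z$ itself, at the price of a rare rejection.

```
[Algorithm 2: all admissible parameters, accuracy k ≥ 1.]

[Set-up]
  compute x0, σ, q, g, γ as in Section 5
  compute Z0, η and the constants for S as in Lemma 2
  M ← Z0 + η

[Generation]
  repeat
      generate U uniform on [0,1] and a copy of S
      generate Y with density proportional to q
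      if MU ≤ γ then
          generate Y' with density g/γ and V uniform on [0,1]
          if V·g(Y') ≤ F(Y') − q(Y') then Y ← Y'
  until MU ≤ S
  return X ← x0·exp(Y)
```

**Theorem 3.** *There is an absolute constant $C$ such that, for every integer $k\ge1$ and all admissible $\lambda,s,t$, Algorithm 2 is exact and*

$$\mathbb E\{N\}\le1+2^{-k}.$$

*In the model of Section 1, the set-up takes at most $C\tau(k)$ operations and each loop at most $C$. If the set-up is deferred as described in the proof, the total time $T$ satisfies*

$$T\le C(\tau(k)+N)\qquad\text{and}\qquad\mathbb E\{T\}\le C.$$

**Proof.** Lemma 2 implies $|Z-Z_0|\le\eta$. By Lemma 1, $2\eta\le2^{-k}Z$ and $Z-2\eta\ge3\sigma/10$. Together with (5), this gives

$$\gamma<M-2\eta\le S\le M,\qquad Z\le M\le(1+2^{-k})Z.\tag{8}$$

A loop therefore halts with probability $\mathbb E\{S\}/M=Z/M$, and it always halts when $MU\le\gamma$.

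Let $\mathcal B$ be a Borel set. By (5), the probability that $Y$ is replaced by a value $Y'\in\mathcal B$ is $M^{-1}\int_{\mathcal B}(F-q)$. Hence the probability of halting without a replacement is

$$\frac ZM-\frac1M\int(F-q)=\frac1M\int q.$$

That event is independent of the initial value of $Y$. So the probability that the loop halts with $Y\in\mathcal B$ is

$$\frac1M\int_{\mathcal B}(F-q)+\frac1M\int_{\mathcal B}q=\frac1M\int_{\mathcal B}F.\tag{9}$$

This proves exactness, and $\mathbb E\{N\}=M/Z\le1+2^{-k}$. The bounds on the set-up and loop costs follow from Section 5 and Lemma 2.

We defer the set-up of Lemma 2 in the manner of the series method [3, Chapter IV]. First draw the uniform $U$ of the first loop. If $U>1-2^{-k}$, carry out the full set-up and continue as written. This case contributes $O(2^{-k}\tau(k))=O(1)$ to $\mathbb E\{T\}$.

If $U\le1-2^{-k}$, then $MU\le M-2\eta\le S$, so the first loop halts. We need only compare $U$ with $\gamma/M$. Let $M_j$ be the value of $M$ for accuracy $j$. By (8),

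$$|\gamma/M_j-\gamma/M_k|\le2^{-j},\qquad j\le k.$$

Compute $M_j$ for $j=1,2,4,\ldots$, with $j$ capped at $k$, until $|U-\gamma/M_j|>2^{-j}$ or $j=k$. At that point the comparison is decided. We go beyond level $j$ with probability at most $2^{1-j}$, and the next level costs $O(j)$. The expected cost is therefore $O(1)$. In the worst case, the costs of the levels add up to $O(\tau(k))$. $\square$

For comparison, take $\lambda=1$, $s=1$ and $t=e$. Then $H(y)=e^y-1$ on $\mathcal I=[0,1]$, and $Z\le1$. Let $e^h\ge F$ be any envelope for which $h$ is linear on each of $m$ intervals. On an interval of length $l$, the function $h+H$ is nonnegative and has second derivative at least one, so its integral is at least $l^3/24$. Since $e^h-F\ge e^{1-e}(h+H)$, rejection from $e^h$ has

$$\mathbb E\{N\}\ge1+\frac{e^{1-e}}{24m^2}\ge1+\frac1{134m^2}.\tag{10}$$

Such an envelope needs $m\ge2^{k/2}/12$ to reach the constant in Theorem 3.

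## 8. The tail of the running time

Any rejection constant can be lowered artificially by counting several loops as one. Our last result is independent of how loops are counted.

Rejection from a fixed envelope has a geometric tail. Adaptive rejection adds one piece per failure, so by (10) it has $\mathbb P\{N>n\}\ge\exp(-O(n\log n))$ in the example above. Increasing $k$ after repeated failures gives a much smaller tail.

```
[Algorithm 3: all admissible parameters.]

  for i = 1, 2, 3, ...
      k ← the least of 1, 2, 4, 8, ... that is at least 4^i / i^4
      do the set-up of Algorithm 2 with accuracy k
      run at most 2^i loops of Algorithm 2
      if one of them halts, return its value X
```

**Theorem 4.** *Algorithm 3 is exact. There are absolute constants $c>0$ and $n_0$ such that its running time $T$, in the model of Section 1, satisfies*

$$\mathbb P\{T>n\}\le\exp\left(-\frac{cn^3}{\log^4n}\right)$$

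*for all $n\ge n_0$ and all admissible $\lambda,s,t$.*

**Proof.** Let $k_i$ be the accuracy at stage $i$, so that $4^i/i^4\le k_i\le2\cdot4^i/i^4$. Then $\tau(k_i)=O(2^i)$, and the first $i$ stages cost at most $C'2^i$ for an absolute constant $C'\ge1$. By (8), each loop of stage $i$ fails with probability at most $2^{-k_i}$, independently of the others. Thus,

$$\mathbb P\{T>C'2^i\}\le2^{-k_i2^i}\le2^{-8^i/i^4}.$$

The tail bound follows by taking the largest $i$ with $C'2^i\le n$. In particular, the algorithm halts almost surely. By (9), the output has the correct law conditionally on halting in any given loop, and hence also unconditionally. $\square$

By the union bound, the slowest of $m$ calls, with arbitrary admissible parameters, takes $O((\log m)^{1/3}(\log\log m)^{4/3})$ operations with probability tending to one. For rejection from a fixed envelope with constant greater than one, the corresponding order is $\log m$. We do not claim that the exponents in Theorems 3 and 4 are optimal.

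## References

[1] D.V. Chudnovsky, G.V. Chudnovsky, Approximations and complex multiplication according to Ramanujan, in: Ramanujan Revisited, Academic Press, Boston, 1988, pp. 375–472.

[2] J.S. Dagpunar, Sampling of variates from a truncated gamma distribution, J. Stat. Comput. Simul. 8 (1978) 59–64.

[3] L. Devroye, Non-Uniform Random Variate Generation, Springer-Verlag, New York, 1986.

[4] L. Devroye, Random variate generation for the truncated negative gamma distribution, Math. Comput. Simulation 181 (2021) 51–56.

[5] L. Devroye, The acceptance-complement method revisited, arXiv:2607.21275, 2026.

[6] J. von zur Gathen, J. Gerhard, Modern Computer Algebra, third ed., Cambridge University Press, Cambridge, 2013.

[7] W. Gautschi, Some elementary inequalities relating to the gamma and incomplete gamma function, J. Math. and Phys. 38 (1959) 77–81.

[8] W.R. Gilks, P. Wild, Adaptive rejection sampling for Gibbs sampling, Appl. Stat. 41 (1992) 337–348.

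[9] D. Greaves, Extended one-liners for the gamma, Poisson, and binomial distributions, arXiv:2609.11539, 2026.

[10] W. Hörmann, J. Leydold, G. Derflinger, Automatic Nonuniform Random Variate Generation, Springer-Verlag, Berlin, 2004.

[11] R.A. Kronmal, A.V. Peterson, A variant of the acceptance-rejection method for computer generation of random variables, J. Amer. Statist. Assoc. 76 (1981) 446–451.

[12] D. Kundu, R.D. Gupta, A convenient way of generating gamma random variables using generalized exponential distribution, Comput. Statist. Data Anal. 51 (2007) 2796–2802.

[13] C. Lanczos, Trigonometric interpolation of empirical and analytical functions, J. Math. and Phys. 17 (1938) 123–199.

[14] A. Philippe, Simulation of right and left truncated gamma distributions by mixtures, Stat. Comput. 7 (1997) 173–181.

[15] S. Zenitani, A gamma variate generator with shape parameter less than unity, Econ. Bull. 44 (2024) 1113–1122.
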